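# Error Bounds for Logistic Regression on Adaptively Selected Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Zhang and Han bounded the error of the class probabilities of logistic regression on a validation set by a multiple of a trace involving the inverse Fisher information. Their bound concerns a fixed training sample, whereas an active learner selects each batch after seeing earlier labels. In this paper, we prove a bound of this form for every rule that selects n examples in T adaptive batches, with no burn-in or eigenvalue condition. In dimension d, with a parameter of norm at most R, the best multiplier known to us for adaptive samples is the product R²d log n. We replace it by the sum of d min{T, log n} and a term of order R² up to logarithms. In its general form the bound is dimension-free and has leading constant 1+ε. We show that no estimator can avoid either term, and that ordinary penalized logistic regression does not satisfy the bound. A simple convex program attains it up to a squared logarithm.

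## 1 INTRODUCTION

A batch-mode active learner alternates between choosing a group of examples and obtaining their labels. A principled way to choose is to minimize an upper bound on the prediction error. Gu, Zhang and Han [11] gave such a bound for ℓ₂-regularized logistic regression. Let X be a fixed sample of n examples in the unit ball, let the true parameter satisfy $\|w_*\|\le R$, and let $V=[v_1,\dots,v_m]$ be a validation set. Their Theorem 2 is a version in expectation of

$$\sum_{j=1}^m\big(\sigma(\hat w^\top v_j)-\sigma(w_*^\top v_j)\big)^2\le B\cdot\operatorname{tr}\big((\lambda I+XDX^\top)^{-1}V\Sigma V^\top\big).\tag{1}$$

Here σ is the sigmoid, D holds the label variances, and Σ holds slopes of σ at the validation points. With $\lambda=n\lambda_0$, their multiplier is $B=n(1+\lambda_0R)^2(1+\lambda_0)^2/\lambda_0^2$, which is at least nR².

Later work gives much smaller multipliers. For a fixed sample satisfying a burn-in condition, B can be logarithmic [13]. This does not cover active learning, because conditioning on an adaptively selected sample changes the law of its labels. For adaptive samples, the confidence sets developed for logistic bandits [10, 2, 17, 18] give, with probability 1−δ and at best,

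$$B=O\big(R^2\,[\,d\log(e+Rn/d)+\log(1/\delta)\,]\big).\tag{2}$$

This bound gains nothing from a small number of batches. It also multiplies the dimension by R², which does not happen in linear regression [1]. That loss is substantial: with isotropic examples of unit length, logits of constant size correspond to R² of order d, and (2) is then quadratic in d.

We remove both losses. For every T-batch selection rule, our estimator with λ=1 satisfies (1), simultaneously for all V, with

$$B=O\big(d\min\{T,\log 2n\}+R^2[\log(2R)\log(2n)+\log(1/\delta)]\big).\tag{3}$$

For T≥3, d≥6 and n polynomially large, we prove a lower bound of order $d\min\{T,\log n\}+R^2\log(1/\delta)$, even for a single validation point fixed in advance. The only gap is therefore the term R² log(2R) log(2n).

The factor R² in (2) comes from examples on which the fitted logit is far from the true one, where the loss has lost its curvature. Our main observation is that logit errors of size a can be detected by about $n^{O(R^2/a^2)}$ calibration tests, whatever the dimension and the selection rule. We maximize the penalized likelihood over the convex hull of the parameters that pass these tests.

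Section 2 defines the estimator and proves the error bounds. Section 3 gives a plug-in version and a convex version for use in active learning. Section 4 discusses related work, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 FINITE SAMPLE ANALYSIS UNDER BATCH SELECTION

We first describe the sampling model and the estimator. We then bound the error of the parameter, and from it the error of the class probabilities.

### 2.1 NOTATION

We write ‖·‖ for the Euclidean norm, $\|z\|_A^2=z^\top Az$, and $\sigma(z)=1/(1+e^{-z})$. The letters c and C denote positive universal constants whose values may change. Throughout, R≥1, λ>0, δ∈(0,1) and ε∈(0,1]. We set

$$\kappa=\varepsilon/32,\qquad \ell=\log\frac{4(n+R)}{\delta},\qquad \lambda'=\lambda+\ell,\qquad L=\log(2R)\log(2n)+\log(1/\delta).$$

Note that $1\le\ell\le CL$.

We use two elementary inequalities. If $p=\sigma(z)$ and $q=\sigma(z+u)$, then

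$$|q-p|\ge\tanh(|u|/2)\,[\sigma'(z)+\sigma'(z+u)],\tag{4}$$

$$\sigma'(z)u^2\le(1+|u|)(q-p)u.\tag{5}$$

For (4), note that $|q-p|=\tanh(|u|/2)[p(1-q)+q(1-p)]$ and that the bracket equals $p(1-p)+q(1-q)+(p-q)^2$. For (5), integrate $\sigma'(z+t)\ge e^{-|t|}\sigma'(z)$ and use $1-e^{-|u|}\ge|u|/(1+|u|)$.

### 2.2 LOGISTIC REGRESSION WITH CALIBRATION CONSTRAINTS

A *T-batch rule* selects examples $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$ in at most T consecutive batches. Each batch may depend arbitrarily on earlier labels and on internal randomness. Once a batch is chosen, its labels $y_i\in\{\pm1\}$ are drawn independently with

$$\Pr(y_i=1)=p_i=\sigma(w_*^\top x_i),\qquad\|w_*\|\le R.$$

A fixed sample has T=1, and fully sequential selection has T=n.

Put $Y_i=(1+y_i)/2$, $\xi_i=Y_i-p_i$, $D_i=p_i(1-p_i)$ and $D=\operatorname{diag}(D_i)$. Let $H_t$ be the sum of $D_ix_ix_i^\top$ over the first t batches, so that $H_0=0$ and $H:=H_T=XDX^\top$. Our complexity measure is

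$$\Gamma=\sum_{t=1}^T\operatorname{tr}\big((\lambda I+H_t)^{-1}(H_t-H_{t-1})\big).$$

For T=1 this is the usual effective dimension.

Call $(c_i)$ *predictable* if $c_i$ is determined before $y_i$ is drawn. It may depend on earlier labels and on all examples of the current batch. If $|c_i|\le1$, then for every b>0, with probability at least $1-e^{-b}$,

$$\sum_{i\le k}(c_i\xi_i-c_i^2D_i)\le b\quad\text{for all }k\le n.\tag{6}$$

Indeed, $e^z\le1+z+z^2$ on [−1,1]. Hence the exponential of the left side is a supermartingale, and Ville's inequality applies.

**The tests.** Fix a scale a∈(0,2R]. An *a-list* is a list of at most 4R²/a² pairs $(i_l,\epsilon_l)\in\{1,\dots,n\}\times\{\pm1\}$, with repetitions allowed. It defines

$$g_i=a\sum_{l:\,i_l\le i}\epsilon_l\,x_{i_l}^\top x_i,\qquad s_i=\operatorname{sign}(g_i)\,\mathbf 1\{|g_i|\ge2a\}.$$

We call s an *a-pattern*. For a fixed list, s is predictable, and −s is also an a-pattern. There are at most $(3n)^{4R^2/a^2}$ lists. Put

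$$\tau_a=\tfrac12\tanh(a/2),\qquad b_a=\frac{4R^2}{a^2}\log(9n)+\log\frac1\delta.$$

Let $\mathcal A=\{\kappa,2\kappa,4\kappa,\dots\}\cap(0,2R]$. Let K be the compact set of all w with ‖w‖≤R such that, for every $a\in\mathcal A$ and every a-pattern s,

$$\sum_is_i\big(\sigma(w^\top x_i)-Y_i\big)\le\tau_a\sum_i|s_i|\,\sigma'(w^\top x_i)+\frac{b_a}{\tau_a}.\tag{7}$$

**The estimator.** With $F_\lambda(w)=\frac\lambda2\|w\|^2-\sum_i\log\sigma(y_iw^\top x_i)$, define

$$\hat w=\arg\min\{F_{\lambda'}(w):w\in\operatorname{conv}K\},\tag{8}$$

and put $\hat w=0$ if K is empty. The estimator uses R, but it uses neither the selection rule nor the division into batches.

### 2.3 ERROR BOUNDS

Our central result bounds the error in the norm of the true Fisher information.

**Theorem 1.** *For every T-batch rule and every $\|w_*\|\le R$, with probability at least 1−δ,*

$$\|\hat w-w_*\|^2_{\lambda I+XDX^\top}\le B:=(1+\varepsilon)\big(\Gamma+\lambda\|w_*\|^2\big)+C\varepsilon^{-2}R^2L.\tag{9}$$

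*Moreover, if $\nu_1,\dots,\nu_d$ are the eigenvalues of $XDX^\top$, then*

$$\Gamma\le\sum_{j=1}^d\min\{T,\log(1+\nu_j/\lambda)\}.\tag{10}$$

The proof uses three lemmas. The first says that the patterns can locate the large values of any linear function. It is the perceptron covering argument, in the spirit of [21, 5].

**Lemma 1.** *Let ‖Δ‖≤2R and $u_i=\Delta^\top x_i$. For every a∈(0,2R] there is an a-pattern s such that $s_iu_i\ge a$ whenever $s_i\ne0$, and $s_i\ne0$ whenever $|u_i|\ge3a$.*

*Proof.* Start from θ=0 and visit i=1,…,n in order. While $|x_i^\top(\Delta-\theta)|>a$, let ϵ be the sign of this inner product, add $a\epsilon x_i$ to θ, and append (i,ϵ) to the list. Each update lowers ‖Δ−θ‖² by more than 2a²−a²=a², so the result is an a-list. When we leave index i, we have $\theta^\top x_i=g_i$ and $|g_i-u_i|\le a$. Both claims follow. □

The second lemma says that parameters passing the tests can differ substantially only on examples of small total variance.

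**Lemma 2.** *With probability at least 1−δ/2, $w_*\in K$. Moreover, for all data, all $w_0\in K$ and all $w\in\operatorname{conv}K$,*

$$\sum_i\sigma'(w_0^\top x_i)\big(|x_i^\top(w-w_0)|-3\kappa\big)_+^2\le\Psi:=C\kappa^{-2}R^2L.\tag{11}$$

*Proof.* Apply (6) with $c_i=-\tau_as_i$ and $b=b_a$ to each list. The probability that $w_*$ fails some test is at most

$$\delta\sum_{a\in\mathcal A}3^{-4R^2/a^2}\le\delta\,(3^{-1}+3^{-4}+3^{-16}+\cdots)\le\delta/2.$$

The left side of (11) is convex in w, so we may assume w∈K. Put $u_i=x_i^\top(w-w_0)$ and $E_i=\sigma'(w^\top x_i)+\sigma'(w_0^\top x_i)$. Fix $a\in\mathcal A$ and take s from Lemma 1. Adding (7) for (w,s) and for $(w_0,-s)$ gives

$$\sum_is_i\big(\sigma(w^\top x_i)-\sigma(w_0^\top x_i)\big)\le\tau_a\sum_i|s_i|E_i+\frac{2b_a}{\tau_a}.$$

By (4), the left side is at least $2\tau_a\sum_i|s_i|E_i$. Hence

$$\sum_{i:\,|u_i|\ge3a}E_i\le2b_a/\tau_a^2.$$

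Every i with $|u_i|>3\kappa$ satisfies $3a\le|u_i|<6a$ for some $a\in\mathcal A$. Since $\tau_a\ge\min(a,1)/5$, the left side of (11) is at most

$$72\sum_{a\in\mathcal A}\frac{a^2b_a}{\tau_a^2}\le C\sum_{a\in\mathcal A}\frac{R^2\log(9n)+a^2\log(1/\delta)}{\min(a,1)^2}.$$

To finish, use $\sum_a\min(a,1)^{-2}\le C(\kappa^{-2}+\log 2R)$ and $\sum_a\max(1,a^2)\le C(\log(1/\kappa)+R^2)$. □

The third lemma controls the score. It follows the recursion of Lai and Wei [15] and Dani et al. [9]. We run the recursion with a matrix that anticipates most of the information in the current batch.

**Lemma 3.** *Let $S_k=-\lambda'w_*+\sum_{i\le k}\xi_ix_i$ and $Q=\|S_n\|^2_{(\lambda'I+H)^{-1}}$. With probability at least 1−δ/2,*

$$Q\le\frac{1+\kappa}{(1-\kappa)^2}\Big(\Gamma+\lambda'\|w_*\|^2+\frac{9\ell}{\kappa}\Big).$$

*Proof.* Let t(i) be the batch containing i. Define $M_0=\lambda'I$ and the predictable matrices

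$$M_i=\lambda'I+(1-\kappa)H_{t(i)}+\kappa\sum_{l\le i}D_lx_lx_l^\top.$$

Then $M_n=\lambda'I+H$ and $M_i\succeq M_{i-1}+\kappa D_ix_ix_i^\top$. Put

$$Q_i=\|S_i\|^2_{M_i^{-1}},\qquad Q^*=\max_{0\le i\le n}Q_i,\qquad z_i=x_i^\top M_i^{-1}S_{i-1},\qquad h_i=\|x_i\|^2_{M_i^{-1}}.$$

With $\theta=M_i^{-1}S_{i-1}$,

$$Q_{i-1}\ge2\theta^\top S_{i-1}-\theta^\top M_{i-1}\theta\ge\|S_{i-1}\|^2_{M_i^{-1}}+\kappa D_iz_i^2.$$

Expanding $Q_i$ therefore gives

$$Q_i\le Q_{i-1}+(2\xi_iz_i-\kappa D_iz_i^2)+\xi_i^2h_i.\tag{12}$$

We also have $h_i\le1/\lambda'\le1$, $|z_i|\le n+R$ and $z_i^2\le Q^*/\lambda'$.

For each integer $0\le j\le\lceil\log_2(n+R)\rceil$, apply (6) with b=ℓ and

$$c_i=\min(\kappa/2,2^{-j})\,z_i\mathbf 1\{|z_i|\le2^j\}.$$

On the intersection of these events, take the least j with $2^j\ge\max_i|z_i|$. Either j=0 or $2^j\le2\sqrt{Q^*/\lambda'}$. Since λ′≥ℓ, for every k we obtain

$$\sum_{i\le k}(2\xi_iz_i-\kappa D_iz_i^2)\le2\ell\max(2/\kappa,2^j)\le\frac{4\ell}\kappa+4\sqrt{\ell Q^*}\le\kappa Q^*+\frac{8\ell}\kappa.$$

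Next, $\xi_i^2=D_i+(1-2p_i)\xi_i$. Apply (6) once more, with b=ℓ and $c_i=\kappa(1-2p_i)h_i$. Since $M_i\succeq(1-\kappa)(\lambda I+H_{t(i)})$,

$$\sum_i\xi_i^2h_i\le(1+\kappa)\sum_iD_ih_i+\frac\ell\kappa\le\frac{1+\kappa}{1-\kappa}\Gamma+\frac\ell\kappa.$$

We have used (6) at most $\log_2(n+R)+3\le2(n+R)$ times, so the failure probability is at most δ/2. Summing (12) from $Q_0=\lambda'\|w_*\|^2$ yields

$$(1-\kappa)Q^*\le\lambda'\|w_*\|^2+\frac{1+\kappa}{1-\kappa}\Gamma+\frac{9\ell}\kappa.\qquad\square$$

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 3. Put $\Delta=\hat w-w_*$, $u_i=\Delta^\top x_i$, $q_i=\sigma(\hat w^\top x_i)$ and $M=\lambda'I+H$. The feasible set in (8) is convex and contains $w_*$, so $\nabla F_{\lambda'}(\hat w)^\top\Delta\le0$. This gives

$$\lambda'\|\Delta\|^2+\sum_i(q_i-p_i)u_i\le S_n^\top\Delta\le\sqrt Q\,\|\Delta\|_M.\tag{13}$$

Every term on the left is nonnegative. If $|u_i|\le6\kappa$, then (5) gives $D_iu_i^2\le(1+6\kappa)(q_i-p_i)u_i$. Otherwise $u_i^2\le4(|u_i|-3\kappa)_+^2$. Applying (11) with $w_0=w_*$, we get

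$$\|\Delta\|_M^2\le(1+6\kappa)\sqrt Q\,\|\Delta\|_M+4\Psi,$$

and hence $\|\Delta\|_M^2\le(1+6\kappa)^2Q+8\Psi$. Now (9) follows from Lemma 3, the bound ℓ≤CL, and

$$(1+6\kappa)^2(1+\kappa)(1-\kappa)^{-2}\le e^{16\kappa}\le1+\varepsilon.$$

For (10), let $\alpha_j(t)$ be the j-th largest eigenvalue of $A_t=\lambda I+H_t$. The rearrangement inequality for traces of positive matrices gives $\operatorname{tr}(A_t^{-1}A_{t-1})\ge\sum_j\alpha_j(t-1)/\alpha_j(t)$. Thus

$$\Gamma\le\sum_j\sum_t\Big(1-\frac{\alpha_j(t-1)}{\alpha_j(t)}\Big).$$

Each summand is at most 1 and at most $\log(\alpha_j(t)/\alpha_j(t-1))$. Summing over t proves (10). □

**Remark 1:** The dimension does not appear in (9). Taking λ=ε=1 gives (3). There is also a bound in expectation. If λ≤n, the left side of (9) never exceeds 5nR², so the choice δ=1/(2n) gives

$$\mathbb E\|\hat w-w_*\|^2_{\lambda I+H}\le(1+\varepsilon)\big(\mathbb E\Gamma+\lambda\|w_*\|^2\big)+C\varepsilon^{-2}R^2\log(2R)\log(2n).$$

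We now turn to the class probabilities. As in [11], Σ is diagonal with $\Sigma_{jj}=\sigma'(\tilde w_j^\top v_j)$, where $\tilde w_j$ is the point between $w_*$ and $\hat w$ given by the mean value theorem.

**Theorem 2.** *For every T-batch rule and every $\|w_*\|\le R$, with probability at least 1−δ, all validation sets V satisfy*

$$\begin{aligned}\sum_{j=1}^m\big(\sigma(\hat w^\top v_j)-\sigma(w_*^\top v_j)\big)^2&\le B\,\lambda_{\max}\big((\lambda I+XDX^\top)^{-1}V\Sigma^2V^\top\big)\\&\le\frac B4\operatorname{tr}\big((\lambda I+XDX^\top)^{-1}V\Sigma V^\top\big),\end{aligned}$$

*where B is given by (9).*

*Proof.* Let $\Delta=\hat w-w_*$ and $A=\lambda I+H$. The left side equals $\Delta^\top V\Sigma^2V^\top\Delta$, which is at most $\|\Delta\|_A^2\,\lambda_{\max}(A^{-1}V\Sigma^2V^\top)$. Apply Theorem 1. The second inequality follows from $\Sigma^2\preceq\Sigma/4$. □

**Remark 2:** The validation set may itself depend on the labels. For fixed d and R, and λ=1, the multiplier in (1) is at most logarithmic in n, whereas that of [11] is at least linear. When R² is of order d, it is d times logarithms, whereas (2) is at least d².

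## 3 USE IN BATCH-MODE ACTIVE LEARNING

Two obstacles remain in applying Theorem 2: the matrix D is unknown, and (8) involves many tests. We treat them in turn.

### 3.1 THE PLUG-IN CRITERION

The algorithm of [11] replaces D by an estimate. This costs only a constant factor if the estimate comes from any parameter that passes the tests.

**Corollary 1.** *With probability at least 1−δ, every $\bar w\in K$ and $\bar D=\operatorname{diag}(\sigma'(\bar w^\top x_i))$ satisfy*

$$\|\hat w-w_*\|^2_{\lambda I+X\bar DX^\top}\le CB.$$

*Hence the inequalities of Theorem 2 hold with $X\bar DX^\top$ in place of $XDX^\top$ and multiplier CB.*

*Proof.* Work on the event used for Theorem 1. Put $f_i=x_i^\top(w_*-\bar w)$ and $\hat f_i=x_i^\top(\hat w-\bar w)$, so that $u_i=\hat f_i-f_i$. If $|f_i|\le6\kappa$, then $\bar D_{ii}\le e^{6\kappa}D_i$. Otherwise,

$$|u_i|\le(|\hat f_i|-3\kappa)_++3(|f_i|-3\kappa)_+.$$

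Apply (11) with $w_0=\bar w$, once to $\hat w$ and once to $w_*$. The squared norm is at most $e^{6\kappa}B+20\Psi$. □

The multiplier also has an observable upper bound, by (10) and $H\preceq XX^\top/4$.

### 3.2 OPTIMIZATION

We do not know how to compute (8) in polynomial time. At the cost of a squared logarithm, the tests can be replaced by n linear constraints, which forbid assigning a very small probability to an observed label. Let $\Lambda=\log(4n/\delta)$ and

$$\check w=\arg\min\{F_{\lambda'}(w):\ \|w\|\le R,\ \ y_iw^\top x_i\ge-\Lambda\text{ for all }i\}.\tag{14}$$

This is a strongly convex program whose feasible set contains the unit ball, so standard methods solve it to any prescribed accuracy in polynomial time.

**Theorem 3.** *Theorems 1 and 2 hold for $\check w$ with B replaced by $C\Lambda^2(\Gamma+\lambda\|w_*\|^2+R^2L)$.*

*Proof.* Each constraint fails at $w_*$ with probability at most $e^{-\Lambda}$. Thus $w_*$ is feasible with probability at least 1−δ/4. Use Lemma 3 with ε=1. On these two events, (13) holds for $\Delta=\check w-w_*$ and $u_i=\Delta^\top x_i$.

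Let $G=\{i:|w_*^\top x_i|\le\Lambda\}$. Outside G we have $D_i\le1/(4n)$, so $\sum_{i\notin G}D_iu_i^2\le R^2$.

Consider the scales $a=3\Lambda2^j\le R$ with j≥0. Either label has conditional probability at most $1-D_i$. Hence, for a fixed a-list, the product

$$\prod_{i\in G:\,s_i\ne0}e^{D_i}\mathbf 1\{y_i=s_i\}$$

has expectation at most one. By Markov's inequality, every such product is at most $e^{b_a}$, except with probability $\delta\sum_a3^{-4R^2/a^2}\le\delta/4$.

Now take s from Lemma 1. If i∈G and $s_i\ne0$, then $s_i\check w^\top x_i\ge a-\Lambda>\Lambda$, and feasibility forces $y_i=s_i$. Therefore $\sum_{i\in G:\,|u_i|\ge3a}D_i\le b_a$. Summing over the scales gives

$$\sum_{i:\,|u_i|\ge9\Lambda}D_iu_i^2\le R^2+36\sum_aa^2b_a\le CR^2L.$$

For the other indices, use (5) and (13). We obtain $\|\Delta\|_M^2\le(1+9\Lambda)\sqrt Q\,\|\Delta\|_M+CR^2L$, and the proof ends as before. □

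## 4 RELATED WORK

One line of work treats fixed or independent samples through self-concordance, following Bach [4]. Chaudhuri et al. [8] analyze a two-stage active learner in this setting, under regularity conditions. Jun et al. [13] bound the error at a fixed validation point with a logarithmic multiplier, provided that the sample is fixed and $\max_i\|x_i\|^2_{H^{-1}}$ is at most about 1/d. Under those conditions their bound is sharper than ours. Theorem 4 below shows that such a multiplier is impossible with three adaptive batches. Chardon et al. [7] recently showed that the worst-case likelihood ratio statistic for fixed designs has order d log(en/d)+log(1/δ) when d≥3. Their result needs no norm bound, but it concerns likelihood sets rather than the Fisher ellipsoids required by (1).

The closest line of work concerns adaptive samples. Faury et al. [10] and Abeille et al. [2] bound the score, and Lee et al. [17, 18] bound the likelihood ratio. Passing to the true Fisher norm uses inequalities like (5) with the worst case |u|=2R, which produces the factor R² in (2). Akhavan et al. [3] prove dimension-free Bernstein bounds for the score and derive logistic confidence ellipsoids. Lemma 3 is a batch counterpart of such score bounds. A better score bound cannot by itself give Theorem 1 for the usual estimator, as Proposition 1 shows. The additional ingredient is Lemma 2. Its tests are related to minimum distance estimation [20] and multicalibration [12]. To our knowledge, they have not previously been used across scales to recover the curvature of the likelihood.

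A third line gives lower bounds for linear regression with adaptive covariates. Khamaru et al. [14] and Lattimore [16] show that sequential selection inflates the error in a fixed direction by factors that grow with the sample size or the dimension. We determine the dependence on the number of batches in the logistic model. Our construction uses two mirrored copies of the feedback recursion of Schalkwijk and Kailath [19].

## 5 LOWER BOUNDS

For a single validation point v, the smallest multiplier for which the first inequality of Theorem 2 holds is

$$\rho(\hat w,v)=\frac{(v^\top(\hat w-w_*))^2}{v^\top(\lambda I+H)^{-1}v}.$$

We will use the fact that if $(v^\top z)^2\le\alpha\,z^\top Hz$ for all z, then the denominator is at most α. Samples with fewer than n examples are padded with zero vectors.

### 5.1 ARBITRARY ESTIMATORS

**Theorem 4.** *Let d≥6, T≥3, δ≤1/16 and $n\ge C(d^4+R^2\log(1/\delta))$. There are a T-batch rule and a fixed unit vector v with the following property. For every estimator $\hat w$, even one that knows the rule, and every λ>0, some $\|w_*\|\le R$ satisfies*

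$$\Pr\Big(\rho(\hat w,v)\ge c\big[d\min\{T,\log n\}+R^2\log(1/\delta)\big]\Big)>\delta.$$

*Proof.* It suffices to give one construction for each term.

**The norm term.** Let $k=\lfloor\log_4(1/(4\delta))\rfloor\ge1$. Use one batch, consisting of k copies of $e_1$, k copies of $e_2$, and $\lceil kR^2\rceil$ copies of $(e_1+e_2)/(2R)$. Take $v=e_1$ and $w_*\in\{Re_1,Re_2\}$.

Under either parameter, the third group has logit 1/2 and one of the first two groups has logit 0. It follows that $z_1^2\le(40/k)z^\top Hz$ for all z.

The two laws of the data coincide on the event that the first 2k labels are +1. This event has probability $(\sigma(R)/2)^k\ge4^{-k}\ge4\delta$. Under one of the parameters, therefore, $|v^\top(\hat w-w_*)|\ge R/2$ with probability at least 2δ. In that case $\rho\ge kR^2/160$.

**The batch term.** We proceed in four steps.

*Step 1: Gaussian observations.* Let f(z) be the quantile of a sum of N independent fair signs at level Φ(z), where Φ is the standard normal distribution function. Tusnády's inequality [6] states that

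$$|f(z)/\sqrt N-z|\le(2+z^2/4)/\sqrt N.$$

Label N copies of an example with logit $2\mu/\sqrt N$. Then draw Z from N(0,1), conditioned on f(Z) being the sum of these labels. The density of Z relative to N(0,1) is $\exp(\mu f(z)/\sqrt N)/\cosh^N(\mu/\sqrt N)$. Since $\log\cosh t\le t^2/2$,

$$\mathrm{KL}\big(N(\mu,1)\,\|\,\operatorname{law}(Z)\big)\le\frac{|\mu|}{\sqrt N}\Big(2+\frac{1+\mu^2}4\Big).\tag{15}$$

Given Z, the law of the N labels does not depend on μ.

*Step 2: The rule.* Let $C_1$ be a large integer constant, and set

$$k=\lfloor(d-2)/2\rfloor,\qquad r=\min\{T,\lfloor\log_{16}(n/(C_1k^3))\rfloor\},\qquad N=C_1k^28^r.$$

Our assumptions give k≥2, r≥3, $r\ge c\min\{T,\log n\}$ and krN≤n.

Write the first 2k+2 coordinates of w as $\omega/(20\sqrt k)$, where $\omega=((\theta_b,\theta_b')_{b\le k},\beta,\gamma)$. For each block b≤k define linear forms in ω by

$$\mu_{b,1}=\theta_b,\qquad\mu_{b,2}=\theta_b'-\frac{\gamma Z_{b,1}}{\sqrt2},\qquad\mu_{b,t+2}=2\mu_{b,t}-\beta Z_{b,t}-\frac{\gamma Z_{b,t+1}}{\sqrt2}.\tag{16}$$

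For every b, batch t≤r contains N copies of the vector x defined by the identity $w^\top x=2\mu_{b,t}/\sqrt N$. The rule then generates $Z_{b,t}$ as in Step 1. The vector x depends only on earlier batches.

Vectors of norm above one are rescaled to norm one. This does not affect the probability of an event on which no rescaling occurs, so we analyze the rule without it. Let v be the coordinate vector of γ.

*Step 3: The sign of γ is hidden.* Draw the true parameter as follows: β=1, γ is a fair sign, the $\theta_b$ are independent N(0,1), $\theta'_b=\sqrt2\gamma\theta_b$, and any unused coordinate is zero. Induction in (16) gives

$$\mu_{b,t+1}=\sqrt2\,\gamma\,(\mu_{b,t}-Z_{b,t}/2).$$

Consider the ideal experiment in which $Z_{b,t}=\mu_{b,t}+\zeta_{b,t}$, with independent standard normal $\zeta_{b,t}$. There $\mu_{b,t+1}=\gamma(\mu_{b,t}-\zeta_{b,t})/\sqrt2$. By induction, given γ, this variable is standard normal and independent of $Z_{b,1},\dots,Z_{b,t}$. Hence the $Z_{b,t}$ are independent N(0,2) variables for either value of γ.

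By Step 1, any estimator is a randomized function of Z. In the ideal experiment it therefore misses γ by at least one with probability at least 1/2, and then

$$(v^\top(\hat w-w_*))^2\ge1/(400k).\tag{17}$$

By (15) and the chain rule, the divergence of the ideal law of (ω,Z) from the actual law is at most $3kr/\sqrt N$. For large $C_1$, Pinsker's inequality bounds their total variation distance by 0.01.

*Step 4: The Fisher information for γ is large.* Consider the $J=k\lfloor(r-1)/2\rfloor\ge2$ pairs (b,t) with t odd and t≤r−2. In the ideal experiment,

$$U=\min_{\beta'}\sum_{(b,t)}\big(\beta'Z_{b,t}+Z_{b,t+1}/\sqrt2\big)^2$$

has the $\chi^2_{J-1}$ law. Each of the following events has ideal probability at least 0.99, the last two by Markov's inequality:

$$U\ge cJ,\qquad\|w_*\|\le1,\qquad\max_{b,t}Z_{b,t}^2\le200kr.$$

Suppose all three hold. By (16), the coefficient vector of $\mu_{b,t}$ has norm at most $2^t\sqrt{200kr}$. For large $C_1$ all examples therefore have norm at most one, and so $D_i\ge\sigma'(1)>1/6$. For an arbitrary vector w with coordinates ω, (16) now gives

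$$w^\top Hw\ge\frac23\sum_{b\le k,\,t\le r}\mu_{b,t}^2\ge\frac2{27}\sum_{(b,t)}(2\mu_{b,t}-\mu_{b,t+2})^2\ge\frac2{27}\gamma^2U\ge ckJ\,(v^\top w)^2.$$

Together with (17), this yields $\rho\ge cJ\ge c\,dr$. The three events and (17) hold together with actual probability at least 1/2−0.03−0.01>1/3. Hence some fixed $w_*$ in the unit ball has $\rho\ge c\,dr$ with probability above 1/3. □

**Remark 3:** In the range of Theorem 4, the multiplier (3) is optimal up to a constant whenever $d\min\{T,\log n\}\ge R^2\log(2R)\log(2n)$ or $\log(1/\delta)\ge\log(2R)\log(2n)$.

### 5.2 PENALIZED LOGISTIC REGRESSION

Finally, we show that the constraints in (8) cannot be dropped.

**Proposition 1.** *Let d≥CR, n=3d² and $0<\lambda\le d/(20R^2)$. There is a two-batch rule such that, for $w_*=0$, the minimizer $w^\circ$ of $F_\lambda$ satisfies $\rho(w^\circ,e_d)\ge cRd$ with probability at least 1/2. This holds whether the minimum is taken over $\mathbb R^d$ or over the ball of radius R.*

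On the same instance, Theorem 1 with constant δ gives $O(d+R^2\log(2R)\log d)$. This is smaller by a factor of order R when d is large.

*Proof.* Let N=d−1 and $k=\lfloor N/(10R)\rfloor$. The first batch has N copies of each of $e_1,\dots,e_N$ and k copies of $e_d$. Let $S=\sum\xi_ix_i$, summed over the first N² examples, and let $\zeta=S/\|S\|$, with $\zeta=e_1$ if S=0. The second batch has N² copies of $(\zeta-e_d/R)/\sqrt2$. Let S′ be the sum of its $\xi_i$.

We have $\mathbb E\|S\|^2=N^2/4$, $\operatorname{Var}\|S\|^2\le N^3/8$ and $\operatorname{Var}S'=N^2/4$. For large N, Chebyshev's inequality shows that $0.4N\le\|S\|\le0.6N$ and |S′|≤5N with probability at least 1/2. Assume this, and write

$$F_\lambda(w)-F_\lambda(0)=\frac\lambda2\|w\|^2+\sum_i\big[\log\cosh(w^\top x_i/2)-\xi_iw^\top x_i\big].$$

The point $w=(\zeta+Re_d)/2$ lies in the ball and has logit zero on the second batch. There the difference is at most

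$$N/40+N/32-0.2N+kR/2\le-0.09N.$$

For arbitrary w, put $z=\zeta^\top w-w_d/R$. The difference is at least

$$-\big(\|S\|/R+k\big)|w_d|+N^2\log\cosh(z/\sqrt8)-5N|z|\ge-0.7N|w_d|/R-C.$$

Thus $|w^\circ_d|\ge R/10$ for large N. Since $H\succeq(k/4)e_de_d^\top$, we conclude that $\rho\ge kR^2/400\ge cRd$. □

## 6 CONCLUSIONS AND FUTURE WORK

We have shown that the trace bound for logistic regression holds for all adaptively selected batches, with a multiplier in which the dimension and the squared norm are added rather than multiplied. In the range of Theorem 4, its dependence on the dimension, the number of batches and the confidence level is optimal. Two questions remain open. One is whether the factor log(2R) log(2n) in the additive term is necessary. The other is whether a polynomial-time estimator can avoid the factor Λ² in Theorem 3.
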